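\documentclass[12pt]{amsart}

\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amssymb,mathtools}
\usepackage{bm}
\usepackage{microtype}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\V}{\bm{\mathcal{V}}}
\newcommand{\Z}{\bm{\mathcal{Z}}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\Pcal}{\mathcal{P}}
\newcommand{\Hcal}{\mathcal{H}}
\newcommand{\Acal}{\mathcal{A}}
\newcommand{\Sig}{\underline{\Sigma}}
\newcommand{\Gam}{\underline{\Gamma}}
\newcommand{\ut}{\underline{\tau}}
\newcommand{\us}{\underline{\sigma}}
\newcommand{\ue}{\underline{\eta}}
\newcommand{\sym}{\operatorname{sym}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\range}{\operatorname{range}}
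\newcommand{\jump}[1]{[\![#1]\!]}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\trans}{\mathsf{T}}
\newcommand{\Ccol}{C_{\mathrm{col}}}
\newcommand{\BTL}{B_{\mathrm{TL}}}

\begin{document}

\title[Lam\'e Robustness of a Two-Grid Preconditioner]{A Short Proof of Lam\'e
Robustness for a Kernel-Aware Two-Grid Preconditioner on Uniform Cartesian Grids}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Local elimination turns the multipoint stress control volume method for linear
elasticity into a cell-centered displacement system.  Fu and Zhong constructed a
two-grid preconditioner for this system.  Under a discrete stability assumption,
they bounded its condition number independently of the Lam\'e ratio on each fixed
pair of uniform grids of the clamped unit square or cube, for constant
coefficients.  We give a short, self-contained proof of their theorem that treats
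both dimensions at once.  When grid functions are written as polynomials, the
unweighted discrete divergence sends Bernstein basis functions to Bernstein basis
functions, and local generators of its kernel can be read off.  Averaging over
interaction regions splits the energy with explicit constants and also proves the
stability assumption.  The argument needs no exact sequence, gauge, rank count,
reference-patch norm equivalence, or auxiliary additive preconditioner.  The bound
is an explicit expression in the constants of the original theorem and, as there,
may depend on the grids.
\end{abstract}

\maketitle

\section{Introduction}

In nearly incompressible elasticity, changes of volume cost far more energy than
shear.  A discretization must therefore admit enough volume-preserving
displacements, and an iterative solver must be able to correct them without
creating volumetric energy.  Multipoint stress methods
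\cite{ambartsumyan,yaziciyotov} meet the first requirement with a mixed
formulation whose stress unknowns decouple around the mesh vertices.  In the
control volume method of Fu and Zhao \cite{fuzhao}, the rotation can be removed in
the same way, so that only one displacement vector per cell remains.

The second requirement is the subject of subspace-correction theory for nearly
singular problems.  Its central condition, due to Sch\"oberl \cite{schoberl} and to
Lee, Wu, Xu, and Zikatanov \cite{lwxz}, is that the kernel of the dominant term be
the sum of its intersections with the correction spaces.  For exact additive
methods on a fixed space this condition is also necessary; see
\cite{bhattacharjee}, which treats several penalties, and \cite{leepark} for
related work on mixed elasticity.  These abstract results leave open the two tasks
that depend on the discretization: finding the dominant term and localizing its
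kernel.

Fu and Zhong \cite{fuzhong} carried out both tasks for the cell-centered system.
Their preconditioner places two coarse corrections between a forward and a backward
vertex-patch sweep.  Their main result \cite[Theorem~4.12]{fuzhong} concerns
constant coefficients and uniform grids on the clamped unit square or cube.  It
bounds the condition number independently of \(\lambda/\mu\) for each fixed grid
pair.  The result assumes a mesh-uniform inf--sup condition, which is quoted from
\cite{fuzhao} in two dimensions and supported by computed eigenvalues in three.
The proof separates the energy by norm equivalence on reference patches.  It then
builds a discrete de~Rham complex, establishes exactness by computing the ranks of
divergence and curl in each dimension, and localizes the kernel with a tree--cotree
gauge.  Finally, it estimates an additive preconditioner in two parameter regimes
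and compares that operator with the actual one.  We know of no other proof.

We prove the same theorem, without the stability assumption, by more elementary
means.  The main simplification concerns the kernel.  In Bernstein bases for the
generating polynomials of grid functions, the matrix of the unweighted divergence
has a single entry \(1\) in each column and zeros elsewhere.  Its kernel is
therefore spanned by differences of basis functions, and each difference is visibly
a combination of four-cell vortices.  This replaces the complex, the rank
computations, and the gauge.  The second simplification is to split the stress into
its mean on each interaction region and a fluctuation.  The mean obeys Hooke's law
exactly, and the energy of the fluctuation varies by at most a factor \(d\) as
\(\lambda\) ranges over \([0,\infty)\).  The resulting formula reduces the
stability assumption to Parseval's identity.  Lastly, we estimate the symmetric
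sweep directly, in a single parameter regime.

Several ingredients are borrowed.  The splitting of an error into a kernel
component and its shear-orthogonal complement follows \cite{fuzhong,lwxz}, and the
cellwise splitting of the interpolation error follows \cite{fuzhong}.  The sweep
estimate adapts the product argument of Bramble, Pasciak, Wang, and Xu
\cite{bpwx,xu}.  Separating mean and fluctuating strains is familiar from hourglass
control \cite{flanagan}.  Local divergence-free bases on planar grids have a long
history \cite{stephens,park}, and the differences that span our kernel are the
Koszul relations \cite[Chapter~17]{eisenbud} in the variables
\((1-\zeta_j)/(1+\zeta_j)\).  The shear estimate is a lattice version of the
classical Fourier proof of Korn's first inequality.  Stability results for related
cell-centered schemes appear in \cite{nordbotten,weizhao}.  None of these results
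is used without proof below.

Section~\ref{sec:model} describes the discretization, and
Section~\ref{sec:preconditioner} recalls the preconditioner.  The proof occupies
Section~\ref{sec:analysis} and ends with the condition-number bound,
Theorem~\ref{thm:main}.

\section{Model problem and cell-centered discretization}
\label{sec:model}

We work throughout in the setting of \cite[Section~4]{fuzhong}.  Thus
\(\Omega=(0,1)^d\) with \(d\in\{2,3\}\), the displacement vanishes on
\(\partial\Omega\), and the Lam\'e parameters \(\mu>0\) and \(\lambda\geq0\) are
constant.  The compliance operator and its inverse are
\begin{equation}
 \Acal\ut=\frac1{2\mu}\Bigl(\ut-\frac{\lambda}{d\lambda+2\mu}
     \tr(\ut)\underline I\Bigr),
 \qquad
 \Acal^{-1}\ut=2\mu\ut+\lambda\tr(\ut)\underline I.
 \label{eq:compliance}
\end{equation}
We write \((\cdot,\cdot)\) and \(\norm{\cdot}\) for the inner product and norm of
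\(L^2(\Omega)\), \(|\cdot|\) for Euclidean and Frobenius norms and for the measure
of a set, and \(\bm e_1,\ldots,\bm e_d\) for the coordinate vectors.

\subsection{Discrete spaces and mixed scheme}

Let \(h=1/n\).  The cells \(h(c+(0,1)^d)\) are labeled by
\(c\in\{0,\ldots,n-1\}^d\), and the vertices \(ha\) by \(a\in\{0,\ldots,n\}^d\).
Bisection in every direction divides each cell into \(2^d\) subcells and each cell
face into \(2^{d-1}\) \emph{subfaces}.  The subcells touching vertex \(a\) form its
\emph{interaction region} \(\D_a\), a box with \((h/2)^d\leq|\D_a|\leq h^d\).  For a
subface \(F\), let \(\Delta_F\) be the union of the one or two subcells adjacent to
\(F\).  It lies in a single interaction region.  For each \(j\), the sets
\(\Delta_F\) with \(F\perp\bm e_j\) tile \(\Omega\).

The displacement space \(\bm U_h\) consists of the cellwise constant vector fields.
We identify \(\bm v\in\bm U_h\) with its values \(\bm v_c\), and put
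\(\bm v_c=\bm0\) for all other \(c\in\mathbb Z^d\).  The jump norm is
\begin{equation}
 \norm{\bm v}_{1,h}^2
 =h^{d-2}\sum_{c\in\mathbb Z^d}\sum_{j=1}^d|\bm v_{c+\bm e_j}-\bm v_c|^2.
 \label{eq:jumpnorm}
\end{equation}
The stress space \(\Sig_h\) consists of the subcellwise constant matrix fields with
continuous normal traction across subfaces.  Equivalently, the column
\(\ut\bm e_j\) is constant on \(\Delta_F\) whenever \(F\perp\bm e_j\).  In
particular, \(\Sig_h\) contains every matrix field that is constant on each
\(\D_a\).  The skew-symmetric fields of this kind form the rotation space
\(\Gam_h\subset\Sig_h\).

For \(F\perp\bm e_j\), let \(\jump{\bm v}_F\) be the jump of \(\bm v\) across \(F\)
in the direction \(\bm e_j\), and set
\[
 b_h(\ut,\bm v)=-\sum_{j=1}^d\sum_{F\perp\bm e_j}
   |F|\,(\ut\bm e_j)|_{\Delta_F}\cdot\jump{\bm v}_F.
\]
Given a load \(\bm f\), the scheme determines
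\((\us,\bm u,\underline\gamma)\in\Sig_h\times\bm U_h\times\Gam_h\) from
\begin{equation}
 (\Acal\us,\ut)+b_h(\ut,\bm u)+(\ut,\underline\gamma)=0,\qquad
 -b_h(\us,\bm v)=(\bm f,\bm v),\qquad
 (\us,\ue)=0,
 \label{eq:scheme}
\end{equation}
for all \((\ut,\bm v,\ue)\) in the same space.

\subsection{Local elimination of stress and rotation}

Define the discrete gradient \(\G\bm v\in\Sig_h\) by
\((\G\bm v)\bm e_j=|F|\,|\Delta_F|^{-1}\jump{\bm v}_F\) on \(\Delta_F\), for
\(F\perp\bm e_j\).  The ratio \(|\Delta_F|/|F|\) is \(h\) in the interior and
\(h/2\) on the boundary.  Hence
\begin{equation}
 b_h(\ut,\bm v)=-(\ut,\G\bm v),\qquad
 \norm{\bm v}_{1,h}^2\leq\norm{\G\bm v}^2\leq2\norm{\bm v}_{1,h}^2.
 \label{eq:gradient}
\end{equation}
Let \(\widehat{\Sig}_h\) be the \(L^2\)-orthogonal complement of \(\Gam_h\) in
\(\Sig_h\).  For given \(\bm u\), the first and third equations of
\eqref{eq:scheme} determine \(\us\) as the element of \(\widehat{\Sig}_h\) with
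\((\Acal\us,\ut)=(\G\bm u,\ut)\) for all \(\ut\in\widehat{\Sig}_h\); testing with
\(\ut\in\Gam_h\) then determines \(\underline\gamma\).  The left side of the second
equation becomes \(\bm v^\trans A_h\bm u=(\us,\G\bm v)\), where \(A_h\) is the
reduced displacement matrix.  It is symmetric, and
\begin{equation}
 \norm{\bm v}_A^2:=\bm v^\trans A_h\bm v
 =\max_{\ut\in\widehat{\Sig}_h}\bigl\{2(\ut,\G\bm v)-(\Acal\ut,\ut)\bigr\}.
 \label{eq:energy}
\end{equation}
This maximization decouples over the interaction regions.  Thus
\(A_h=\sum_aA_{h,a}\), where \(A_{h,a}\) is positive semidefinite and involves only
the cells incident to \(a\).  Lemmas~\ref{lem:split} and~\ref{lem:korn} will show
that \(A_h\) is positive definite; we denote its inner product by
\((\cdot,\cdot)_A\).  The \emph{shear form} \(s_h\) is the bilinear form of
\(\mu^{-1}A_h\) at \(\lambda=0\), and \(s_h(\bm v)\) stands for
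\(s_h(\bm v,\bm v)\).  It does not depend on the Lam\'e parameters.

\section{The kernel-aware two-grid preconditioner}
\label{sec:preconditioner}

We recall the method of \cite[Section~3]{fuzhong}, writing its volumetric operator
in the polynomial notation used in the proof.

\subsection{Volumetric operator and vortices}

Identify a finitely supported grid function \(u\) with
\(u(\zeta)=\sum_cu_c\zeta^c\), where
\(\zeta^c=\zeta_1^{c_1}\cdots\zeta_d^{c_d}\).  Scalar cell functions are then the
polynomials of degree at most \(n-1\) in each variable, and vertex functions are
those of degree at most \(n\) in each variable.  Summing the jumps of \(u\) over the
subfaces \(F\perp\bm e_j\) at vertex \(a\) gives
\begin{equation}
 (\delta_ju)_a=\sum_{\epsilon\in\{0,1\}^d}(-1)^{\epsilon_j}u_{a-\epsilon},
 \quad\text{that is,}\quad
 (\delta_ju)(\zeta)=u(\zeta)\,(1-\zeta_j)\prod_{k\neq j}(1+\zeta_k).
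 \label{eq:delta}
\end{equation}
For \(\bm v\in\bm U_h\) with components \(v_1,\ldots,v_d\), the volumetric operator
is
\begin{equation}
 (D_h\bm v)_a=-\theta_a(\delta\cdot\bm v)_a,\qquad
 \delta\cdot\bm v=\sum_{j=1}^d\delta_jv_j,\qquad
 \theta_a=\frac{(h/2)^{d-1}}{|\D_a|^{1/2}}.
 \label{eq:D}
\end{equation}
Its kernel is denoted by \(\Z_h\).  For \(j\neq k\), put
\begin{equation}
 \bm\phi_{jk}=(1+\zeta_j)(1-\zeta_k)\bm e_j-(1-\zeta_j)(1+\zeta_k)\bm e_k.
 \label{eq:vortex}
\end{equation}
A \emph{vortex} is a translate \(\zeta^c\bm\phi_{jk}\) lying in \(\bm U_h\); this
means that \(c\in\{0,\ldots,n-1\}^d\) and \(c_j,c_k\leq n-2\).  By
\eqref{eq:delta}, every vortex belongs to \(\Z_h\).  It is supported on four cells,
all incident to the vertex \(c+(1,\ldots,1)\).

\subsection{Coarse spaces and vertex patches}

The coarse grid has width \(H=mh\), where \(m\) divides \(n\).  The displacement
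coarse space \(\V_U\subset\bm U_h\) is obtained from values at the coarse cell
centers by tensor-product linear interpolation, with constant extension in the
boundary half-strips, evaluated at the fine cell centers.

The kernel coarse space \(\V_Z\) may be any subspace of \(\Z_h\) chosen
independently of the Lam\'e parameters.  In \cite{fuzhong} it consists of the
fine-grid curls of prolongated coarse potentials.  The curl used there maps a unit
potential at an interior vertex (\(d=2\)) or on an interior edge (\(d=3\)) to a
multiple of a vortex, so that choice is included.

Each fine vertex has a patch, which contains at least the cells incident to it.
Let \(\V_i\), \(1\leq i\leq N_p\), be the displacements supported in the \(i\)th
patch.  The patch indices are partitioned into colors \(\I_1,\ldots,\I_{N_c}\).
The overlap count \(\Ccol\geq1\) is the largest number of patches of one color that
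meet the support of a single \(A_{h,a}\).  We write
\(\I=\{1,\ldots,N_p\}\cup\{U,Z\}\) for the index set of all correction spaces.

\subsection{Symmetric two-grid composition}

An exact Galerkin solve on \(\V_i\), in any basis, applies to the error the
\(A_h\)-orthogonal projection \(\Pcal_i\) onto \(\V_i\).  The preconditioner
\(\BTL\) of \cite[Algorithm~3.1]{fuzhong} runs through the colors with damping
\(\omega_s\), adds the two coarse corrections, and runs through the colors in
reverse.  With \(\Hcal_j=\sum_{i\in\I_j}\Pcal_i\), it is therefore given by
\begin{equation}
 I-\BTL A_h=E^\dagger(I-\Pcal_U-\Pcal_Z)E,\qquad
 E=(I-\omega_s\Hcal_{N_c})\cdots(I-\omega_s\Hcal_1),
 \label{eq:BTL}
\end{equation}
where \(\dagger\) denotes the \(A_h\)-adjoint.  In particular, \(\BTL A_h\) is
\(A_h\)-self-adjoint.  Its condition number \(\kappa(\BTL A_h)\) is its largest
eigenvalue divided by its smallest.

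\section{Analysis of the preconditioner}
\label{sec:analysis}

We first determine how the energy depends on \(t=\lambda/\mu\) and show that the
vortices span \(\Z_h\).  These facts give decompositions over the correction
spaces, which a direct estimate of \eqref{eq:BTL} turns into spectral bounds.

\subsection{Parameter structure of the reduced energy}

Let \(\Pi\) replace a matrix field by its mean on each interaction region.  By the
definitions of \(\G\) and \(\delta_j\),
\begin{equation}
 (\Pi\G\bm v)|_{\D_a}=\theta_a|\D_a|^{-1/2}g_a,
 \qquad g_a=\bigl((\delta_jv_i)_a\bigr)_{i,j=1}^d.
 \label{eq:mean}
\end{equation}
In particular, \(\norm{\tr\Pi\G\bm v}=|D_h\bm v|\).

\begin{lemma}[Mean and fluctuation energies]
\label{lem:split}
For every \(\bm v\in\bm U_h\),
\begin{gather}
 s_h(\bm v)=2\norm{\sym\Pi\G\bm v}^2+2\norm{(I-\Pi)\G\bm v}^2
   \geq\tfrac2d|D_h\bm v|^2,
 \label{eq:shear}\\
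 s_h(\bm v)+t|D_h\bm v|^2\leq\mu^{-1}\norm{\bm v}_A^2
   \leq d\,s_h(\bm v)+t|D_h\bm v|^2.
 \label{eq:split}
\end{gather}
\end{lemma}

\begin{proof}
A stress \(\ut\in\Sig_h\) lies in \(\widehat{\Sig}_h\) exactly when \(\Pi\ut\) is
symmetric.  So \(\widehat{\Sig}_h\) is the sum of the regionwise constant symmetric
fields and of \(\Sig_h'=\Sig_h\cap\ker\Pi\).  These two spaces are orthogonal for
\((\Acal\cdot,\cdot)\).  Maximizing over the first one in \eqref{eq:energy} gives
\begin{equation}
 \norm{\bm v}_A^2=2\mu\norm{\sym\Pi\G\bm v}^2+\lambda|D_h\bm v|^2
 +\max_{\ut\in\Sig_h'}\bigl\{2(\ut,(I-\Pi)\G\bm v)-(\Acal\ut,\ut)\bigr\}.
 \label{eq:exact}
\end{equation}

On \(\D_a\), expand \(\ut\in\Sig_h'\) as \(\sum_S\ut_S\chi_S\), with constant
matrices \(\ut_S\) and the orthogonal functions
\(\chi_S(x)=\prod_{j\in S}\operatorname{sign}(x_j-ha_j)\).  Here \(S\) runs over the
subsets of \(\{j:0<a_j<n\}\), and \(\ut_\emptyset=0\).  Column \(j\) of \(\ut\) does
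not depend on \(x_j\) in \(\D_a\), so column \(j\) of \(\ut_S\) vanishes for
\(j\in S\).  Every \(\ut_S\) therefore has a zero diagonal entry, and
\((\tr\ut_S)^2\leq(d-1)|\ut_S|^2\).  Summation gives
\(\norm{\tr\ut}^2\leq(d-1)\norm{\ut}^2\).  Since
\(0\leq\lambda/(d\lambda+2\mu)\leq1/d\), it follows that
\[
 \frac1{2d\mu}\norm{\ut}^2\leq(\Acal\ut,\ut)\leq\frac1{2\mu}\norm{\ut}^2
 \qquad\forall\ut\in\Sig_h'.
\]
As \((I-\Pi)\G\bm v\in\Sig_h'\), the maximum in \eqref{eq:exact} lies between
\(2\mu\norm{(I-\Pi)\G\bm v}^2\) and \(d\) times this value, and it equals the lower
value when \(\lambda=0\).  This proves \eqref{eq:split} and the identity in
\eqref{eq:shear}.  The inequality in \eqref{eq:shear} follows from
\((\tr g)^2\leq d|\sym g|^2\).
\end{proof}

\begin{lemma}[Discrete Korn inequality]
\label{lem:korn}
For every \(\bm v\in\bm U_h\),
\[
 2^{-d}\norm{\bm v}_{1,h}^2\leq2^{-d}\norm{\G\bm v}^2\leq s_h(\bm v)
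 \leq4\norm{\bm v}_{1,h}^2.
\]
\end{lemma}

\begin{proof}
On the torus \(|\zeta_1|=\cdots=|\zeta_d|=1\), the quotients
\((1-\zeta_j)/(1+\zeta_j)\) are purely imaginary wherever they are defined.  By
\eqref{eq:delta}, the matrix \(\sum_ag_a\zeta^a\) thus has, almost everywhere, the
form \(\bm w\bm\xi^\trans\) with \(\bm w\in\mathbb C^d\) and \(\bm\xi\in\R^d\).  For
such a matrix,
\[
 2|\sym(\bm w\bm\xi^\trans)|^2
 =|\bm w\bm\xi^\trans|^2+|\bm\xi^\trans\bm w|^2\geq|\bm w\bm\xi^\trans|^2.
\]
Parseval's identity gives \(2\sum_a|\sym g_a|^2\geq\sum_a|g_a|^2\).  The weights
\(\theta_a^2\) differ by a factor of at most \(2^d\), so \eqref{eq:mean} yields
\(2\norm{\sym\Pi\G\bm v}^2\geq2^{-d}\norm{\Pi\G\bm v}^2\).  All the stated bounds now
follow from \eqref{eq:shear} and \eqref{eq:gradient}.
\end{proof}

\begin{remark}
\label{rem:assumption}
This also verifies \cite[Assumption~4.1]{fuzhong}, which we do not otherwise need.
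The local rotation couplings have full rank because \(\Gam_h\subset\Sig_h\).  For
\(\ue\in\Gam_h\), the same inclusion and \eqref{eq:shear} give
\[
 \sup_{0\neq\ut\in\Sig_h}\frac{b_h(\ut,\bm v)+(\ut,\ue)}{\norm{\ut}}
 =\norm{\G\bm v-\ue}\geq\bigl(\tfrac12s_h(\bm v)\bigr)^{1/2}
 \geq2^{-(d+1)/2}\norm{\G\bm v}.
\]
Hence the supremum controls both \(\norm{\bm v}_{1,h}\leq\norm{\G\bm v}\) and
\(\norm{\ue}\leq\norm{\G\bm v}+\norm{\G\bm v-\ue}\), uniformly in \(h\).
\end{remark}

\subsection{Local generators of the volumetric kernel}

By \eqref{eq:split}, the displacements whose scaled energy stays bounded as
\(t\to\infty\) are those in \(\Z_h\).  A change of basis shows that they are sums of
local ones.

\begin{lemma}[Vortices span the kernel]
\label{lem:kernel}
Every element of \(\Z_h\) is a linear combination of vortices.
\end{lemma}

\begin{proof}
The unnormalized Bernstein polynomials
\[
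 b^r_\alpha=\prod_{k=1}^d(1-\zeta_k)^{\alpha_k}(1+\zeta_k)^{r-\alpha_k},
 \qquad\alpha\in\{0,\ldots,r\}^d,
\]
form a basis of the polynomials of degree at most \(r\) in each variable, because
the univariate factors vanish at \(1\) to distinct orders.  By \eqref{eq:delta},
\begin{equation}
 \delta\cdot\bigl(b^{n-1}_\alpha\bm e_j\bigr)=b^n_{\alpha+\bm e_j}.
 \label{eq:shift}
\end{equation}
So \(\bm v\mapsto\delta\cdot\bm v\) sends basis elements to basis elements.  Its
kernel \(\Z_h\) is then spanned by the differences of basis elements with the same
image, namely \(b^{n-1}_\alpha\bm e_j-b^{n-1}_{\alpha'}\bm e_k\) with \(j\neq k\) and
\(\alpha+\bm e_j=\alpha'+\bm e_k\).  In such a difference \(\alpha_j\leq n-2\) and
\(\alpha_k\geq1\), so there is a polynomial \(p\) with
\[
 b^{n-1}_\alpha=p\,(1+\zeta_j)(1-\zeta_k),\qquad
 b^{n-1}_{\alpha'}=p\,(1-\zeta_j)(1+\zeta_k).
\]
The difference equals \(p\,\bm\phi_{jk}\).  The degree of \(p\) is at most \(n-2\) in
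each of \(\zeta_j,\zeta_k\), and at most \(n-1\) in any other variable.  Expanding
\(p\) in monomials writes \(p\,\bm\phi_{jk}\) as a combination of vortices.
\end{proof}

\subsection{Decompositions over the coarse spaces and patches}

We next obtain the two decomposition constants that enter the theorem.  Both refer
only to \(s_h\), so neither depends on the Lam\'e parameters.

\begin{lemma}[Shear-stable decompositions]
\label{lem:decomposition}
There are finite constants \(C_Z=C_Z(h,H)\) and \(C_U\), the latter depending only
on \(d\) and \(m\), with the following properties.
\begin{enumerate}
\item[(i)] Every \(\bm z\in\Z_h\) is a sum \(\sum_{i\in\I}\bm z_i\) with
\(\bm z_i\in\V_i\cap\Z_h\), \(\bm z_U=\bm0\), and
\(\sum_is_h(\bm z_i)\leq C_Zs_h(\bm z)\).
\item[(ii)] Every \(\bm w\in\bm U_h\) is a sum \(\sum_{i\in\I}\bm w_i\) with
\(\bm w_i\in\V_i\), \(\bm w_Z=\bm0\), and \(\sum_is_h(\bm w_i)\leq C_Us_h(\bm w)\).
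\end{enumerate}
\end{lemma}

\begin{proof}
(i) By Lemma~\ref{lem:kernel}, \(\Z_h\) has a basis of vortices.  Assign each of them
to a patch containing its support.  The resulting components \(\bm z_i\) depend
linearly on \(\bm z\), and \(s_h^{1/2}\) is a norm on the finite-dimensional space
\(\Z_h\).  Hence a finite \(C_Z\) exists.

(ii) Give each coarse cell the value of \(\bm w\) on one of its fine cells.  Let
\(\bm w_U\in\V_U\) be the interpolant, and put \(\bm r=\bm w-\bm w_U\).  The value of
\(\bm w_U\) on cell \(c\) is a convex combination of values \(\bm w_{c+k}\) with
\(|k|_\infty<2m\).  There are fewer than \((4m)^d\) such shifts \(k\), each a sum of
fewer than \(2dm\) unit steps.  By the triangle inequality in \(\ell^2\),
\[
 h^{d-2}\sum_c|\bm r_c|^2
 \leq h^{d-2}\sum_{|k|_\infty<2m}\sum_c|\bm w_{c+k}-\bm w_c|^2
 \leq(4m)^d(2dm)^2\norm{\bm w}_{1,h}^2.
\]
Assign each cell to one patch containing it, and split \(\bm r\) accordingly into
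pieces \(\bm w_1,\ldots,\bm w_{N_p}\) with disjoint supports.  Lemma~\ref{lem:korn}
and \eqref{eq:jumpnorm} give \(s_h(\bm u)\leq16d\,h^{d-2}\sum_c|\bm u_c|^2\) for all
\(\bm u\in\bm U_h\), as well as \(\norm{\bm w}_{1,h}^2\leq2^ds_h(\bm w)\).  So both
\(s_h(\bm r)\) and \(\sum_{i=1}^{N_p}s_h(\bm w_i)\) are at most
\(C(d,m)s_h(\bm w)\).  Finally, \(s_h(\bm w_U)\leq2s_h(\bm w)+2s_h(\bm r)\).
\end{proof}

From now on \(C_Z\) and \(C_U\) may be any constants for which (i) and (ii) hold.
The smallest \(C_Z\), which takes advantage of the space \(\V_Z\), is the kernel
decomposition constant of \cite[Lemma~4.10]{fuzhong}.

\subsection{A direct estimate for the symmetric composition}

The next lemma converts any decomposition that is stable in the full energy into
bounds for \eqref{eq:BTL}.

\begin{lemma}[Spectral bounds from a stable decomposition]
\label{lem:sweep}
Let \(0<\omega_s<2/\Ccol\) and \(\rho=\omega_s(2-\omega_s\Ccol)\).  Suppose that
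every \(\bm v\in\bm U_h\) is a sum \(\sum_{i\in\I}\bm v_i\) with \(\bm v_i\in\V_i\)
and \(\sum_i\norm{\bm v_i}_A^2\leq K\norm{\bm v}_A^2\).  Then
\[
 \frac{\rho}{4(N_c+2)^2K}\norm{\bm v}_A^2
 \leq(\BTL A_h\bm v,\bm v)_A\leq2\norm{\bm v}_A^2
 \qquad\forall\bm v\in\bm U_h.
\]
\end{lemma}

\begin{proof}
Regard \(\I_{N_c+1}=\{U\}\) and \(\I_{N_c+2}=\{Z\}\) as two more colors.  For every
color and all \(\bm u_i\in\V_i\),
\begin{equation}
 \Bigl\lVert\sum_{i\in\I_j}\bm u_i\Bigr\rVert_A^2
 \leq\Ccol\sum_{i\in\I_j}\norm{\bm u_i}_A^2.
 \label{eq:overlap}
\end{equation}
Indeed, each \(A_{h,a}\) annihilates all but at most \(\Ccol\) of the summands; apply
Cauchy--Schwarz and sum over \(a\).

Let \(\bm r_j\) be the error on which color \(j\) acts.  That is, \(\bm r_1=\bm v\),
\(\bm r_{j+1}=(I-\omega_s\Hcal_j)\bm r_j\) for \(j\leq N_c\), and
\(\bm r_{N_c+2}=\bm r_{N_c+1}=E\bm v\).  Define \(x_j,y_j\geq0\) by
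\[
 x_j^2=\sum_{i\in\I_j}\norm{\Pcal_i\bm r_j}_A^2,\qquad
 y_j^2=\sum_{i\in\I_j}\norm{\bm v_i}_A^2.
\]
For \(j\leq N_c\) we have \((\Hcal_j\bm r_j,\bm r_j)_A=x_j^2\) and, by
\eqref{eq:overlap}, \(\norm{\Hcal_j\bm r_j}_A^2\leq\Ccol x_j^2\).  Therefore
\(\norm{\bm r_j}_A^2-\norm{\bm r_{j+1}}_A^2\geq\rho x_j^2\).  Since
\(\rho\leq1/\Ccol\leq1\), formula \eqref{eq:BTL} gives
\begin{equation}
 (\BTL A_h\bm v,\bm v)_A
 =\norm{\bm v}_A^2-\norm{E\bm v}_A^2+x_{N_c+1}^2+x_{N_c+2}^2
 \geq\rho\sum_{j=1}^{N_c+2}x_j^2.
 \label{eq:rayleigh}
\end{equation}
Both \(x_{N_c+1}\) and \(x_{N_c+2}\) are at most
\(\norm{E\bm v}_A\leq\norm{\bm v}_A\), so the identity in \eqref{eq:rayleigh} proves
the upper bound.

For the lower bound, telescoping gives
\(\norm{\bm v-\bm r_j}_A\leq\omega_s\Ccol^{1/2}\sum_{\ell<j}x_\ell\).  Writing
\(\bm v=\bm r_j+(\bm v-\bm r_j)\) and using \eqref{eq:overlap}, we obtain
\[
 \sum_{i\in\I_j}(\bm v,\bm v_i)_A
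 \leq x_jy_j+\omega_s\Ccol\,y_j\sum_{\ell<j}x_\ell
 \leq2y_j\sum_\ell x_\ell.
\]
Summation over \(j\) and Cauchy--Schwarz yield
\[
 \norm{\bm v}_A^2\leq2\sum_jy_j\sum_\ell x_\ell
 \leq2(N_c+2)K^{1/2}\norm{\bm v}_A\Bigl(\sum_\ell x_\ell^2\Bigr)^{1/2}.
\]
Together with \eqref{eq:rayleigh}, this is the lower bound.
\end{proof}

\subsection{Parameter-uniform condition-number bound}

As in \cite{fuzhong}, the complement of the kernel is measured by
\begin{equation}
 \beta_h=\inf_{0\neq q\in\range(D_h)}\ \sup_{\bm0\neq\bm v\in\bm U_h}
 \frac{q^\trans D_h\bm v}{s_h(\bm v)^{1/2}\,|q|}.
 \label{eq:beta}
\end{equation}
This number is independent of the Lam\'e parameters.  It is positive because
\(D_h^\trans\) is injective on the finite-dimensional space \(\range(D_h)\).

\begin{theorem}[Robustness in the Lam\'e ratio]
\label{thm:main}
In the setting of Sections~\ref{sec:model} and~\ref{sec:preconditioner}, fix the
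grid pair, the patches, and the coloring, and let \(0<\omega_s<2/\Ccol\).  For all
constants \(\mu>0\) and \(\lambda\geq0\), the preconditioner \(\BTL\) is symmetric
positive definite, and
\begin{equation}
 \kappa(\BTL A_h)\leq
 \frac{16d\,(N_c+2)^2}{\omega_s(2-\omega_s\Ccol)}\,
 \max\Bigl\{C_Z(h,H),\ C_U,\ \frac{C_U}{4\beta_h^2}\Bigr\}.
 \label{eq:main}
\end{equation}
The right-hand side is finite and independent of \(\lambda/\mu\).
\end{theorem}

\begin{proof}
Write \(\bm v=\bm z+\bm w\), where \(\bm z\in\Z_h\) and \(\bm w\) is
\(s_h\)-orthogonal to \(\Z_h\).  The functional \(s_h(\bm w,\cdot)\) vanishes on
\(\ker D_h\), so it equals \(q^\trans D_h(\cdot)\) for some \(q\in\range(D_h)\).  By
\eqref{eq:beta}, \(\beta_h|q|\leq s_h(\bm w)^{1/2}\).  Since
\(s_h(\bm w)=q^\trans D_h\bm v\), we obtain
\(s_h(\bm w)\leq\beta_h^{-2}|D_h\bm v|^2\).

Decompose \(\bm z\) and \(\bm w\) by Lemma~\ref{lem:decomposition}, and set
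\(\bm v_i=\bm z_i+\bm w_i\).  Then \(D_h\bm v_i=D_h\bm w_i\), and
Lemma~\ref{lem:split} gives, for every \(t\geq0\),
\begin{align*}
 \mu^{-1}\sum_i\norm{\bm v_i}_A^2
 &\leq\sum_i\bigl(2d\,s_h(\bm z_i)+2d\,s_h(\bm w_i)+\tfrac d2\,t\,s_h(\bm w_i)\bigr)\\
 &\leq2d\,C_Zs_h(\bm z)+2d\,C_Us_h(\bm w)
      +\tfrac d2\,C_U\beta_h^{-2}\,t|D_h\bm v|^2\\
 &\leq K\bigl(s_h(\bm v)+t|D_h\bm v|^2\bigr)
  \leq K\mu^{-1}\norm{\bm v}_A^2,
\end{align*}
where \(K=2d\max\{C_Z,C_U,C_U/(4\beta_h^2)\}\).  By Lemma~\ref{lem:sweep}, the
\(A_h\)-self-adjoint operator \(\BTL A_h\) is positive, with condition number at
most \(8(N_c+2)^2K/\rho\).  This is \eqref{eq:main}.
\end{proof}

\section{Concluding remarks}

Theorem~\ref{thm:main} recovers \cite[Theorem~4.12]{fuzhong} for the same
preconditioner and damping range, in terms of the same constants and with no
stability hypothesis.  The dependence on the Lam\'e ratio is settled by two
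identities: the energy formula \eqref{eq:exact} and the index shift
\eqref{eq:shift}.  Both cover interior and boundary vertices together, and both
rely on the tensor-product grid.  As in \cite{fuzhong}, the constants \(C_Z(h,H)\)
and \(\beta_h\) depend on the grids, and no bound uniform under mesh refinement is
asserted.

\begin{thebibliography}{99}

\bibitem{ambartsumyan}
I.~Ambartsumyan, E.~Khattatov, J.~M. Nordbotten, and I.~Yotov,
\emph{A multipoint stress mixed finite element method for elasticity on
quadrilateral grids}, arXiv:1811.01928.

\bibitem{bhattacharjee}
S.~S. Bhattacharjee,
\emph{Parameter-robust subspace correction with multiple semidefinite penalties},
arXiv:2608.30265, 2026.

\bibitem{bpwx}
J.~H. Bramble, J.~E. Pasciak, J.~Wang, and J.~Xu,
\emph{Convergence estimates for product iterative methods with applications to
domain decomposition}, Math. Comp. \textbf{57} (1991), 1--21.

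\bibitem{eisenbud}
D.~Eisenbud,
\emph{Commutative Algebra with a View Toward Algebraic Geometry},
Springer, New York, 1995.

\bibitem{flanagan}
D.~P. Flanagan and T.~Belytschko,
\emph{A uniform strain hexahedron and quadrilateral with orthogonal hourglass
control}, Internat. J. Numer. Methods Engrg. \textbf{17} (1981), 679--706.

\bibitem{fuzhao}
S.~Fu and L.~Zhao, paper introducing the multipoint stress control volume method
for linear elasticity, 2025; cited here through \cite{fuzhong}.

\bibitem{fuzhong}
S.~Fu and X.~Zhong,
\emph{A kernel-aware two-grid preconditioner for cell-centered nearly
incompressible elasticity}, arXiv:2609.38871, 2026.

\bibitem{leepark}
Y.-J. Lee and J.~Park,
\emph{Discrete kernels in mixed finite elements for elasticity and Stokes flow:
stability, locking, and multigrid convergence}, arXiv:2612.32649, 2026.

\bibitem{lwxz}
Y.-J. Lee, J.~Wu, J.~Xu, and L.~Zikatanov,
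\emph{Robust subspace correction methods for nearly singular systems},
Math. Models Methods Appl. Sci. \textbf{17} (2007), 1937--1963.

\bibitem{nordbotten}
J.~M. Nordbotten,
\emph{Convergence of a cell-centered finite volume discretization for linear
elasticity}, arXiv:1503.05040.

\bibitem{park}
C.~Park,
\emph{\(P_1\)-nonconforming divergence-free finite element method on square meshes
for Stokes equations}, arXiv:1609.05828.

\bibitem{schoberl}
J.~Sch\"oberl,
\emph{Multigrid methods for a parameter dependent problem in primal variables},
Numer. Math. \textbf{84} (1999), 97--119.

\bibitem{stephens}
A.~B. Stephens, J.~B. Bell, J.~M. Solomon, and L.~B. Hackerman,
\emph{A finite difference Galerkin formulation for the incompressible
Navier--Stokes equations}, J. Comput. Phys. \textbf{53} (1984), 152--172.

\bibitem{weizhao}
L.~Wei and L.~Zhao,
\emph{Parameter-robust preconditioners for a stabilized control-volume
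discretization of Biot's equations}, arXiv:2611.01922, 2026.

\bibitem{xu}
J.~Xu,
\emph{Iterative methods by space decomposition and subspace correction},
SIAM Rev. \textbf{34} (1992), 581--613.

\bibitem{yaziciyotov}
I.~Yazici and I.~Yotov,
\emph{Multipoint stress mixed finite element methods for elasticity on cuboid
grids}, arXiv:2502.00163.

\end{thebibliography}

\end{document}
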